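# Staying Solvent with Small Price Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor whose wealth must remain positive trades several assets with linear price impact. An integral test on the wealth dependence of the impact decides whether solvency rules out short sales and borrowing. When it does, we find the leading-order utility loss for a small impact parameter $\lambda$, allowing the optimal weights to move between the faces of the simplex. The market is Markovian with bounded coefficients. The frictionless solution is assumed regular, which we verify for power and logarithmic utility in smooth, uniformly elliptic factor models.

The loss rate is explicit where all binding constraints have positive multipliers. Elsewhere, a rank condition decides whether the investor keeps inventories of order $\lambda^{1/4}$ in assets that she would not hold without frictions. A single constraint with zero multiplier at most triples the loss rate, and this constant is sharp.

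## 1 Introduction

An investor who trades at a finite speed cannot close a position at the moment it turns against her. If her wealth has to stay positive, as it does for power or logarithmic utility, even a tiny price impact therefore restricts the portfolios that she can hold.

Moreau, Muhle-Karbe and Soner [12] compute the utility loss caused by a linear price impact $\lambda\Lambda$ as $\lambda\to0$. They note that utilities on the positive half-line call for long-only portfolios. However, they expand around the unconstrained frictionless optimizer and assume that the loss is $O(\lambda^{1/2})$. This cannot hold if the long-only restriction is itself costly. The later multi-asset result for power utility in [2] assumes that the optimal weights stay in the interior of the simplex. We ask what becomes of the expansion in [12] when solvency binds.

Since $\Lambda$ may depend on wealth in [12], we first have to determine what solvency requires. For $\Lambda=\ell(x)I$, it forces long-only positions if and only if
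$$
\int_0^1\Big(\int_x^1\frac{dr}{\ell(r)}\Big)^{1/2}dx<\infty. \tag{1.1}
$$
For $\ell(x)=x^\alpha$ this means $\alpha<3$, which includes the usual specifications.

Under (1.1), the right benchmark is the frictionless long-only portfolio. At any time, it divides the assets, including cash, into three groups:

- *held* assets have positive weight;
- *excluded* assets have zero weight and a positive Lagrange multiplier;
- *neutral* assets have zero weight and zero multiplier.

Without neutral assets, the formula of [12] survives once its matrices are restricted to trades among the held assets. For example, let an investor with relative risk aversion $\gamma$ be fully invested in two Black–Scholes stocks because she cannot borrow. Her relative loss per unit of time is
$$
\lambda^{1/2}\sqrt{\gamma/2}\;(\pi_1\pi_2)^2\,(\Sigma_{11}-2\Sigma_{12}+\Sigma_{22})^{3/2}\,(L_{11}-2L_{12}+L_{22})^{1/2}. \tag{1.2}
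$$
Here $\pi_1,\pi_2$ are her weights, $\Sigma$ is the covariance matrix of returns, and $L$ is the impact matrix in units of wealth turnover.

Neutral assets change the structure of the solution. A typical example is a liquid proxy for a held stock whose basis risk earns no premium. It is useful as a temporary hedge, but it can only be sold if it is owned. The linear-quadratic corrector of [12] is then replaced by an ergodic control problem in a cone. Unless a rank condition holds, every almost optimal policy keeps inventories of order $\lambda^{1/4}$ in neutral assets. With one neutral asset, the ban on shorting it destroys at most half of its hedging benefit and at most triples the loss rate.

The lower bound on the loss uses occupation measures, an idea taken from Cai, Rosenbaum and Tankov [4]. The upper bound needs solvent strategies that work across changes of regime. We obtain them by trading towards the frictionless optimizer for slightly perturbed expected returns. No regularity of the boundaries between regimes is required.

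Sections 2 and 3 introduce the model and the corrector problems. The main results are stated in Section 4 and discussed in Section 5. Sections 6 and 7 contain the proofs. Section 8 verifies the assumptions in examples.

**Notation.** We write $|\xi|_A^2=\xi^\top A\xi$ and $L\#A=L^{1/2}(L^{-1/2}AL^{-1/2})^{1/2}L^{1/2}$. The state $\zeta=(t,s,y,x)$ consists of time $t\in[0,T]$, prices $s\in(0,\infty)^d$, a Euclidean factor $y$, and wealth $x>0$. A function of $\zeta$ is *moderate* if it is bounded by $C\exp(C(|\log s|+|y|+|\log x|))$. Throughout, $\varepsilon=\lambda^{1/4}$.

## 2 Model

### 2.1 Prices and Price Impact

Cash has price one. The risky assets and the factor follow
$$
dS^i/S^i=\mu_i\,dt+\sigma_i\,dW,\qquad dY=\mu_Y\,dt+\sigma_Y\,dW .
$$
The coefficients are bounded Lipschitz functions of $(t,\log s,y)$, and $\Sigma=\sigma\sigma^\top$ is uniformly positive definite.

Share holdings $\theta$ start at $\vartheta$ and change at a progressively measurable rate with $\int_0^T|\dot\theta|^2dt<\infty$. As in [12], wealth evolves by
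$$
dX=\theta\cdot dS-\lambda\,\dot\theta^\top\Lambda(Z)\dot\theta\,dt,\qquad Z_t=(t,S_t,Y_t,X_t),\quad Z_0=\zeta_0,
$$
where $\Lambda$ is locally Lipschitz and positive definite.

### 2.2 Preferences and Solvency

A strategy is *admissible* if $X>0$ on $[0,T]$. For an increasing concave $U:(0,\infty)\to\mathbb R$, let $v^\lambda(\zeta_0,\vartheta)$ be the supremum of $\mathbb E[U(X_T)]$ over admissible strategies. A strategy is *long-only* if all $\theta^i$ and the cash position $X-\theta\cdot S$ stay nonnegative.

**Proposition 2.1 (Solvency).** *Let $\ell:(0,\infty)\to(0,\infty)$ be locally Lipschitz.*

*(i) Suppose that (1.1) holds, and that for every compact set of $(t,s,y)$ the matrix $\Lambda/\ell(x)$ is uniformly positive definite for $x\le1$. Then every admissible strategy is long-only.*

*(ii) Suppose that (1.1) fails and $\Lambda\le\ell(x)I$. Then there is an admissible strategy from every $\vartheta\in\mathbb R^d$.*

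The proof is in Section 7.2.

### 2.3 Portfolio Weights

Give cash the index $0$, with $\mu_0=0$ and $\sigma_0=0$. Let $\Delta$ be the unit simplex in $\mathbb R^{d+1}$, and let $E=\{\xi:\sum_i\xi_i=0\}$. We extend $d\times d$ matrices by a zero row and column for cash, so positive definite matrices remain positive definite on $E$.

The weights $\pi$ have coordinates $\pi_i=\theta^iS^i/X$ for $i\ge1$ and sum to one. The turnover $\varphi\in E$ has coordinates $\varphi_i=\dot\theta^iS^i/X$ for $i\ge1$. Set
$$
L=x\operatorname{diag}(s)^{-1}\Lambda\operatorname{diag}(s)^{-1},\qquad \kappa=\lambda|\varphi|_L^2,\qquad z=\varphi+\kappa(\pi-e_0).
$$
Itô's formula gives
$$
dX/X=\pi\cdot(\mu\,dt+\sigma\,dW)-\kappa\,dt,\qquad d\pi_i=z_i\,dt+\pi_i\,dN^i, \tag{2.1}
$$
where $dN^i=(e_i-\pi)\cdot((\mu-\Sigma\pi)dt+\sigma\,dW)$.

## 3 Dynamic Programming and Corrector Problems

### 3.1 The Frictionless Case

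Let $\mathcal G^p$ be the space-time generator of $Z$ for weights $p$ and $\kappa=0$. The frictionless long-only problem has the dynamic programming equation
$$
\max_{p\in\Delta}\mathcal G^pv^0=0,\qquad v^0|_{t=T}=U. \tag{3.1}
$$
Consider a smooth solution with $v^0_x>0>v^0_{xx}$. With $\bar\sigma$ the diffusion matrix of $(S,Y)$, put
$$
q=xv^0_x,\qquad A=-\frac{xv^0_{xx}}{v^0_x}\Sigma,\qquad m=\mu+\frac{\sigma\bar\sigma^\top D_{(s,y)}v^0_x}{v^0_x}.
$$
The optimal weights $\pi^0(\zeta)$ maximize $p\cdot m-\frac12|p|_A^2$ over $\Delta$. Their multipliers
$$
\nu_i=(\pi^0-e_i)\cdot(m-A\pi^0)
$$
satisfy $\nu\ge0$ and $\nu\cdot\pi^0=0$. Hence
$$
\mathcal G^pv^0=-q\,\mathfrak n(\cdot,p),\qquad \mathfrak n(\zeta,p)=\nu\cdot p+\tfrac12|p-\pi^0|_A^2. \tag{3.2}
$$
By strong concavity, $\pi^0$ is locally Lipschitz in $(m,A)$, with constant $C|A^{-1}|$. We write $Z^0=(t,S,Y,X^0)$ for the frictionless state under the feedback $\pi^0$.

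For a nonempty set $F$ of assets, let $\pi^F$ maximize the same objective over the affine hull of $\{e_i:i\in F\}$. Let $\sigma_Z$ be the diffusion matrix of $(S,Y,X)$ under the weights $\pi^F$. Let $\beta^F$ be the matrix with rows
$$
\pi_i^F(e_i-\pi^F)^\top\sigma-(D\pi^F_i)^\top\sigma_Z,
$$
and put $c^F=\beta^F(\beta^F)^\top$. This is the covariance rate of the gap between buy-and-hold weights and $\pi^F$. We define $c(\zeta)=c^{F(\zeta)}(\zeta)$, where $F(\zeta)$ is the set of held assets.

### 3.2 The First Corrector Problem

Consider a deviation $\varepsilon\xi$ from $\pi^0$, corrected at the rate $\varphi=u/\varepsilon$. Then $\mathfrak n+\kappa$ is of order $\varepsilon^2$, provided that $\xi$ lies in the cone
$$
\mathcal C(\zeta)=\{\xi\in E:\ \xi_i=0\text{ for excluded }i,\ \ \xi_i\ge0\text{ for neutral }i\}.
$$
This is the critical cone of optimization theory [3]. The subspace $\mathcal T=\mathcal C\cap(-\mathcal C)$ consists of trades among held assets, and it contains the range of $c$. The subspace $\mathcal M=\mathcal C-\mathcal C$ also allows positions of either sign in neutral assets.

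**Definition 3.1.** A *stationary policy* for $c$ in a closed convex cone $\mathcal V\subset E$ is a probability measure $\Gamma(d\xi,du)$ on $\mathcal V\times E$, with finite second moments, such that
$$
\int\Big(\tfrac12\operatorname{Tr}[cD^2\phi(\xi)]+u\cdot D\phi(\xi)\Big)d\Gamma=0\qquad\text{for all }\phi\in C_c^\infty(E). \tag{3.3}
$$
Its *cost* is $\int(\frac12|\xi|_A^2+|u|_L^2)\,d\Gamma$, and $a_{\mathcal V}$ denotes the infimal cost. The *loss rate* is $a(\zeta)=a_{\mathcal C(\zeta)}$.

Equation (3.3) expresses stationarity of $d\xi=u\,dt+dB$, where $B$ is a Brownian motion with covariance $c$. By truncation, it extends to smooth $\phi$ with bounded Hessian.

Policies with bounded cost are tight, and $|u|$ is uniformly integrable under them. Therefore a finite infimum is attained, and $a_{\mathcal V}$ is lower semicontinuous in $(A,L,c)$. In particular, $a$ is Borel.

### 3.3 The Initial Trade

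The cost of moving from initial weights $p_0\in\Delta$ to the target is
$$
V(\zeta,p_0)=\inf\Big\{\int_0^\infty\big(\mathfrak n(\zeta,p(r))+|\dot p(r)|^2_{L(\zeta)}\big)dr:\ p(0)=p_0,\ p(r)\in\Delta\Big\}.
$$
This is the control problem behind the Eikonal equation of [12], now with a state constraint and a linear term.

## 4 Main Results

**Assumption H.**

- **(H1)** Equation (3.1) has a $C^{1,2}$ solution with $v^0_x>0>v^0_{xx}$ and $m,A\in C^{1,2}$. The functions $v^0,q,m,A,A^{-1}$ and all first derivatives of $m$ and $A$ are moderate.
- **(H2)** $\Lambda$ is moderate and satisfies the hypothesis of Proposition 2.1(i) for some $\ell$.
- **(H3)** For almost every $(t,\omega)$, the map $x\mapsto\pi^0(t,S_t,Y_t,x)$ is differentiable at $X^0_t$.

Condition (H3) holds in each of the following cases:

- $\pi^0$ does not depend on wealth;
- $(S_t,Y_t,X^0_t)$ has a density for almost every $t$, because $\pi^0$ is locally Lipschitz;
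- almost everywhere along $Z^0$ no asset is neutral, because then $\pi^0=\pi^F$ nearby.

Nothing is assumed about the frictional value function.

**Theorem 4.1 (Expansion of the Value Function).** *Suppose that Assumption H holds and that $\vartheta$ has weights $p_0\in\Delta$. Then, as $\lambda\to0$,*
$$
v^\lambda(\zeta_0,\vartheta)=v^0(\zeta_0)-\lambda^{1/2}\Big(q(\zeta_0)V(\zeta_0,p_0)+\mathbb E\int_0^T(qa)(Z^0_t)\,dt\Big)+o(\lambda^{1/2}).
$$

To describe $a$, let $\mathcal V\supset\mathcal T$ be a subspace of $E$, with a basis given by the columns of a matrix $G$. Define
$$
A_{\mathcal V}=G^\top AG,\qquad L_{\mathcal V}=G^\top LG,\qquad c=Gc_{\mathcal V}G^\top,\qquad K_{\mathcal V}=\tfrac1{\sqrt2}L_{\mathcal V}^{-1}(L_{\mathcal V}\#A_{\mathcal V}).
$$
We regard $K_{\mathcal V}$ and $L_{\mathcal V}^{-1}A_{\mathcal V}$ as linear maps on $\mathcal V$. Let $\mathcal K\subset\mathcal M$ be the smallest subspace that contains the range of $c$ and is invariant under $L_{\mathcal M}^{-1}A_{\mathcal M}$.

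**Theorem 4.2 (The Loss Rate).** *Assume (H1) and fix $\zeta$.*

*(i) For every subspace $\mathcal V\supset\mathcal T$ of $E$,*
$$
a_{\mathcal V}=\tfrac1{\sqrt2}\operatorname{Tr}\big[c_{\mathcal V}\,(L_{\mathcal V}\#A_{\mathcal V})\big].
$$
*If no asset is neutral, this gives $a=a_{\mathcal T}$ explicitly.*

*(ii) If $\mathcal K\subset\mathcal T$, then $a_{\mathcal M}=a=a_{\mathcal T}$. Otherwise $a_{\mathcal M}<a<a_{\mathcal T}$.*

*(iii) If exactly one asset is neutral, then*
$$
a\le3a_{\mathcal M}\qquad\text{and}\qquad a_{\mathcal T}-a\ge\tfrac12(a_{\mathcal T}-a_{\mathcal M}).
$$
*Both constants are optimal, already in Black–Scholes markets with two stocks.*

For a given strategy, write
$$
\xi=(\pi-\pi^0(Z))/\varepsilon,\qquad u=\varepsilon\varphi.
$$
Convergence and boundedness in measure refer to $\mathbb M=dt\otimes d\mathbb P$. In the next result, subspaces, matrices and neutrality are evaluated at $Z^0$, and $\Pi$ is the orthogonal projection onto $\mathcal M$.

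**Theorem 4.3 (Almost Optimal Policies).** *In the setting of Theorem 4.1, consider any admissible strategies with $\mathbb E[U(X_T)]=v^\lambda-o(\lambda^{1/2})$. Let $I^\lambda$ be their total weight in neutral assets, divided by $\lambda^{1/4}$. Then $I^\lambda$ is bounded in measure as $\lambda\to0$, and:*

*(i) On $\{\mathcal K\subset\mathcal T\}$, the quantities $I^\lambda$, $\xi-\Pi\xi$ and $u+K_{\mathcal M}\Pi\xi$ tend to zero in measure.*

*(ii) If $\{\mathcal K\not\subset\mathcal T\}$ has positive measure, then $I^\lambda$ does not tend to zero in measure on this set along any sequence $\lambda\to0$.*

**Remark 4.4.** The criterion in [12] subtracts a terminal penalty $U'(X_T)\lambda^{1/2}\mathfrak P$. The results are unchanged by any $\mathfrak P\ge0$ bounded by a moderate multiple of $|\pi_T-\pi^0(Z_T)|^2$. Such a penalty can only increase the loss, and it costs $O(\lambda)$ for the strategies of Section 6.4.

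## 5 Interpretation and Application

### 5.1 Connections to Other Models with Price Impact

If all assets are held, then $\mathcal C=E$, and $qa_E$ is the source term of [12, Lemma 4.1]. In general $a\ge a_E$, so inserting the constrained target into that formula gives only a lower bound on the loss. For subspaces, this inequality is an instance of Ando's inequality for geometric means [1]. Section 8.2 shows that the ratio $a/a_E$ is unbounded.

Guasoni and Weber [8] show that solvency excludes leverage and short sales for one Black–Scholes asset, with impact inversely proportional to wealth. In their model, a binding constraint leads to a buy-and-hold portfolio. With several assets or a stochastic factor, rebalancing continues.

Bayraktar, Cayé and Ekren [2] treat power utility, several assets and nonlinear impact, but their Assumption 2.1(ii) keeps all weights and cash strictly positive. The expansion in [5] is for exponential utility, and the tracking problems in [4] have no state constraint. For proportional costs, Liu and Muhle-Karbe [11] study an exogenous binding constraint with one risky asset.

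### 5.2 Inventories Held for Liquidity

Without constraints, investors hedge displacements in illiquid assets with more liquid ones [9]. Theorem 4.3 describes how solvency limits this practice. Excluded assets are not used at the leading order, however liquid they are, because holding them has a linear cost. Neutral assets are used exactly when the unconstrained hedge within $\mathcal M$ would involve them.

In that case the limiting deviations do not lie in $\mathcal T$. They therefore cannot be centered Gaussian, as they are in [12, Section 5.4]. The same applies to cash: an investor whose unconstrained weights sum to exactly one keeps a cash buffer of order $\lambda^{1/4}$ if she holds every stock and $\mathcal K\not\subset\mathcal T$.

We have no closed form for $a$ when $\mathcal K\not\subset\mathcal T$, and we do not claim an expansion in the case of Proposition 2.1(ii).

## 6 Proof of Theorems 4.1 and 4.3

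By Proposition 2.1, admissible weights take values in $\Delta$. If $\int_0^T\kappa\,dt\le n$, then the running supremum of any moderate function of $Z$ has all moments, with bounds that depend on the strategy only through $n$. In this case Itô's formula, (3.2) and localization give
$$
v^0(\zeta_0)-\mathbb E[U(X_T)]=\varepsilon^2J^\varepsilon,\qquad J^\varepsilon:=\varepsilon^{-2}\,\mathbb E\int_0^Tq(Z)\big(\mathfrak n(Z,\pi)+\kappa\big)dt. \tag{6.1}
$$
For a general admissible strategy, (6.1) holds with "$\ge$". To see this, keep the weights but waive the costs after $\int\kappa$ reaches $n$. This increases terminal wealth, and we let $n\to\infty$.

Note that
$$
\varepsilon^{-2}(\mathfrak n+\kappa)=\varepsilon^{-2}\nu\cdot\pi+\tfrac12|\xi|_A^2+|u|_L^2 .
$$

### 6.1 Averaging

Let $\varrho$ be the law of $Z^0$ under $\mathbb M$.

**Lemma 6.1.** *Consider admissible strategies, indexed by a sequence $\varepsilon\to0$, with $\sup J^\varepsilon<\infty$.*

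*(a) The variables $\varepsilon^{-1}\sup_t|\log X_t-\log X^0_t|$ are bounded in probability, and $\int_0^T\kappa\,dt\to0$ in probability. For every $i$, in measure,*
$$
\varepsilon^{-1}\pi_i^0(Z)\mathbf 1_{\{\pi^0_i(Z^0)=0\}}\to0,\qquad \varepsilon^{-1}\nu_i(Z)\mathbf 1_{\{\nu_i(Z^0)=0\}}\to0. \tag{6.2}
$$

*(b) Along a subsequence, the law of $(Z^0,\xi,u)$ under $\mathbb M$ converges weakly to $\varrho(d\zeta)\Gamma_\zeta(d\xi,du)$. For $\varrho$-almost every $\zeta$, the measure $\Gamma_\zeta$ is a stationary policy for $c(\zeta)$ in $\mathcal C(\zeta)$.*

*Proof. Step 1: prove (a).* Stop when $Z$ or $Z^0$ leaves a compact set $Q$, or when $\int\kappa$ reaches $\varepsilon$. Up to this time,
$$
\mathbb E\int\big(|\pi-\pi^0(Z)|^2+\kappa\big)dt\le C_Q\varepsilon^2 .
$$
So the last reason for stopping has probability $O(\varepsilon)$. Since $\pi^0$ is Lipschitz on $Q$, the inequalities of Doob and Gronwall bound the second moment of the stopped $\sup|\log X-\log X^0|$ by $C_Q\varepsilon^2$. Enlarging $Q$ proves the first two assertions.

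By (H3), both $\pi^0$ and $\nu$ are differentiable in wealth at $Z^0$, almost everywhere. A nonnegative function has derivative zero at any zero where it is differentiable. This gives (6.2).

*Step 2: identify the support.* By (a) and the bound on $J^\varepsilon$, the quantities $\xi$, $u$ and $\varepsilon^{-2}\nu(Z)\cdot\pi$ are bounded in measure. Pass to a weakly convergent subsequence. By Fatou's lemma, almost every $\Gamma_\zeta$ has finite second moments. As the first marginal is fixed, the convergence persists after multiplication by a bounded Borel function of $Z^0$.

Where $\pi^0_i(Z^0)=0$, (6.2) gives $\xi_i-\pi_i/\varepsilon\to0$, so $\xi_i\ge0$ in the limit. Where $\nu_i(Z^0)>0$, the ratio $\pi_i/\varepsilon^2$ is bounded in measure, so $\xi_i=0$ in the limit.

*Step 3: prove stationarity.* Fix $F$ and put $\xi^F=(\pi-\pi^F(Z))/\varepsilon$. Consider a state where all assets in $F$ are held. The first-order conditions show that $\pi^0-\pi^F$ is $A$-orthogonal to all trades within $F$. Hence
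$$
|\pi^0-\pi^F|\le C\sum_{i\notin F}\pi^0_i,
$$
locally uniformly. By (a) and (6.2), it follows that $\xi^F-\xi\to0$ in measure on $\{F(Z^0)=F\}$.

Let $\chi$ and $\phi$ be smooth with compact support, and apply Itô's formula to $\varepsilon^2\chi(Z)\phi(\xi^F)$. On the support of this product, $\pi-\pi^F(Z)$ has diffusion matrix $\beta^F(Z)+O(\varepsilon)$ and drift $\varphi+O(1+\kappa)$. Thus
$$
\int\chi(Z)\Big(\tfrac12\operatorname{Tr}[c^F(Z)D^2\phi(\xi^F)]+u\cdot D\phi(\xi^F)\Big)d\mathbb M\to0 .
$$
The integrands are bounded in $L^2(\mathbb M)$. Replacing $\chi$ by $\chi\psi$ and using (a), we may insert a factor $\psi(Z^0)$ for smooth bounded $\psi$. By approximation in $L^2(\varrho)$, the same holds for bounded Borel $\psi$.

Choose $\psi$ to vanish outside $\{F(\zeta)=F\}$, and pass to the limit by uniform integrability. Letting $\phi$ run through a countable dense family gives (3.3) for almost every $\zeta$. ∎

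### 6.2 The Lower Bound

Take a sequence as in Lemma 6.1(b) along which $J^\varepsilon$ converges. Fix $H>0$ and split the time integral at $H\varepsilon^2$. By weak convergence, the later part has lower limit at least $\int q\,\mathrm{cost}(\Gamma_\zeta)\,d\varrho$.

For the earlier part, set $t=r\varepsilon^2$. It becomes
$$
\mathbb E\int_0^Hq\,\big(\mathfrak n+|\varepsilon^2\varphi|_L^2\big)\,dr .
$$
By (2.1) and Lemma 6.1(a), uniformly in $r\le H$ and almost surely along a further subsequence,
$$
Z_{r\varepsilon^2}\to\zeta_0,\qquad \pi_{r\varepsilon^2}-p_0-\int_0^r\varepsilon^2\varphi_{r'\varepsilon^2}\,dr'\to0 .
$$
Pathwise weak compactness in $L^2(0,H)$ and Fatou's lemma bound the lower limit by $q(\zeta_0)V_H$ from below. Here $V_H$ is defined like $V$, with horizon $H$. The same compactness and a diagonal argument show that $V_H\uparrow V$. Therefore
$$
\lim J^\varepsilon\ \ge\ q(\zeta_0)V+\int q\,\mathrm{cost}(\Gamma_\zeta)\,d\varrho\ \ge\ q(\zeta_0)V+\int qa\,d\varrho. \tag{6.3}
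$$

### 6.3 Approximation of the Corrector Problem

We next replace the state constraint by the rule of trading at speed $k$ towards a point of the cone. Let $\omega=\omega(A,L)$ be the smallest nonnegative number with $A/2\le\omega^2L$.

**Lemma 6.2.** *Fix $(A,L,c)$ and a closed convex cone $\mathcal C$ with $a_{\mathcal C}<\infty$. Let $k\ge1$ and $\delta>0$. There is a bounded Lipschitz map $h:E\to\mathcal C$ with the following property. For all $(A',L',c')$ near $(A,L,c)$, every stationary policy for $c'$ with $u=k(h(\xi)-\xi)$ has $(A',L')$-cost at most*
$$
\big(1+\omega(A',L')/k\big)^2\,a_{\mathcal C}(A',L',c')+\delta .
$$

*Proof. Step 1: find a bounded control.* Let $\Gamma$ be optimal in $\mathcal C$, and let $b(\xi)$ be the conditional mean of $u$ given $\xi$. We use the superposition principle [14, Theorem 2.5]: a solution of a Fokker–Planck equation with integrable coefficients is the flow of marginals of a solution to the associated martingale problem. It provides a weak solution of $d\eta=b(\eta)dt+dB$ whose law at every time is the first marginal of $\Gamma$.

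Define
$$
d\xi=k(\eta-\xi)\,dt+dB,\qquad \xi_0=\eta_0. \tag{6.4}
$$
Then $k(\eta_t-\xi_t)=\int_0^tke^{-k(t-s)}b(\eta_s)ds$, so $\mathbb E|k(\eta_t-\xi_t)|_L^2\le\int|u|_L^2\,d\Gamma$. Put
$$
f(\xi,\eta)=\tfrac12|\xi|_A^2+k^2|\eta-\xi|_L^2 .
$$
The triangle inequality gives $\mathbb Ef(\xi_t,\eta_t)\le(1+\omega/k)^2a_{\mathcal C}$.

Now truncate the control $\eta$ in (6.4) radially at a large level $M$. This changes $\eta_t$ and $\xi_t$ by little in $L^2$, uniformly in $t$. We obtain a control with values in $\mathcal C_M=\{\eta\in\mathcal C:|\eta|\le M\}$ whose expected running cost never exceeds
$$
\bar a=(1+\omega/k)^2a_{\mathcal C}+\delta/3 .
$$

*Step 2: pass to a feedback.* Let $w$ be the value function for the dynamics (6.4), with controls in $\mathcal C_M$, running cost $f$ and discount rate $r>0$. It is convex, because the problem is jointly convex in the initial state and the control.

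The initial state enters the solution only through the term $e^{-kt}\xi_0$. Hence $w$ is semiconcave, and $|w(\xi)-w(0)|\le C(1+|\xi|^2)$ with $C$ independent of $r$. Step 1 then gives
$$
rw(\xi)\le\bar a+Cr(1+|\xi|^2).
$$
Being convex and semiconcave, $w$ has a Lipschitz gradient. Its dynamic programming equation, which holds in the viscosity sense [6], therefore holds almost everywhere:
$$
rw=\tfrac12\operatorname{Tr}[cD^2w]+\min_{\eta\in\mathcal C_M}\big\{k(\eta-\xi)\cdot Dw+f(\xi,\eta)\big\}.
$$
The minimizer $h(\xi)$ is the $L$-projection onto $\mathcal C_M$ of a Lipschitz function of $\xi$, so it is Lipschitz.

Given $\delta'>0$, choose $r$ small and then mollify $w$. This yields a smooth $\tilde w$ with bounded Hessian such that
$$
\tfrac12\operatorname{Tr}[cD^2\tilde w]+k(h-\xi)\cdot D\tilde w+f(\xi,h)\le\bar a+\delta'(1+|\xi|^2).
$$
For nearby parameters, the same holds with $2\delta'$.

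Integrate this inequality against a stationary policy with $u=k(h-\xi)$. The first two terms vanish by (3.3). Testing with $|\xi|^2$ shows that $\int|\xi|^2\le M^2+\operatorname{Tr}[c']/k$, independently of $r$. So the cost is at most $\bar a+\delta/3$ for small $\delta'$. Lower semicontinuity of $a_{\mathcal C}$ completes the proof. ∎

### 6.4 The Upper Bound

Fix $\delta>0$. We construct admissible strategies with
$$
\limsup_{\varepsilon\to0}J^\varepsilon\le q(\zeta_0)V+\int qa\,d\varrho+C\delta, \tag{6.5}
$$
where $C$ does not depend on $\delta$.

*Step 1: choose the ingredients.* Any path with finite cost in Section 3.3 comes arbitrarily close to $\pi^0(\zeta_0)$. So there is a path $p$ in $\Delta$ with cost at most $V+\delta$ that equals $\pi^0(\zeta_0)$ after some time $H$.

Let $\dot p^k=k(p-p^k)$ with $p^k(0)=p_0$. Then $\dot p^k$ is an exponential average of $\dot p$, and $p^k-p\to0$ in $L^1(0,\infty)$ as $k\to\infty$. Also, $\omega$ and $a\le a_{\mathcal T}$ are moderate, by Theorem 4.2(i). We can thus fix $k$ so that $p^k$ has cost at most $V+2\delta$ and
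$$
\int q\,(1+\omega/k)^2a\,d\varrho\le\int qa\,d\varrho+\delta .
$$

Only finitely many cones occur. Lemma 6.2 and a countable covering therefore give a Borel partition $B_1,B_2,\dots$ of the state space, together with maps $h_j$. On $B_j$ the cone is constant and $h_j$ satisfies the conclusion of the lemma.

The choice $h_0=0$ has the moderate cost $\operatorname{Tr}[c(A/(4k)+kL/2)]$. Choose $n$ so large that the $q\,d\varrho$-integral of this cost over $B_0=\bigcup_{j>n}B_j$ is at most $\delta$.

For $j=0,\dots,n$, take compact sets $Q_j\subset B_j$, to be specified in Step 5. Let $\chi_j$ be smooth cutoffs with values in $[0,1]$ and disjoint supports, equal to one near $Q_j$. Put $h(\zeta,\xi)=\sum_j\chi_j(\zeta)h_j(\xi)$.

*Step 2: define the strategy.* Set $\hat\pi_t=p(t/\varepsilon^2)$ for $t\le H\varepsilon^2$. Afterwards, let $\hat\pi$ be the frictionless optimizer with $m$ replaced by $m+\varepsilon Ah(Z,\xi)$. Equivalently,
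$$
\hat\pi\ \text{ minimizes }\ \nu\cdot p'+\tfrac12|p'-\pi^0-\varepsilon h|_A^2\ \text{ over }p'\in\Delta. \tag{6.6}
$$
In (2.1), use $z=k\varepsilon^{-2}(\hat\pi-\pi)$.

To recover the turnover from $z$, we need a solution of $\kappa=\varepsilon^4|z-\kappa(\pi-e_0)|_L^2$. If $|L|\le1/\varepsilon$ and $\varepsilon$ is small, the right-hand side is a contraction of $[0,k\varepsilon^{-2}]$. Its fixed point is locally Lipschitz in the data and satisfies $\kappa\le9k^2|L|$.

Let $\tau$ be the first time at which $|L(Z)|=1/\varepsilon$ or $\int\kappa=1$. The investor stops trading at $\tau$. For the estimates we use an auxiliary system, which instead continues the feedback after $\tau$ with $\kappa=0$. The closed-loop equations have locally Lipschitz coefficients.

Let $\mathcal E^i_{s,t}$ be the stochastic exponential of $N^i$ over $[s,t]$. In the auxiliary system,
$$
\pi_{i,t}=e^{-kt/\varepsilon^2}\mathcal E^i_{0,t}\,p_{0,i}+\int_0^t\frac k{\varepsilon^2}e^{-k(t-s)/\varepsilon^2}\mathcal E^i_{s,t}\,\hat\pi_{i,s}\,ds. \tag{6.7}
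$$
Thus $\pi$ stays in $\Delta$, there is no explosion, and the stopped strategy is admissible.

*Step 3: estimate the moments.* Here $O(\cdot)$ denotes a bound in every $L^r(\mathbb P)$, $r<\infty$, uniformly in time. The constants may depend on $k$, $p$ and $\max_j\sup|h_j|$, but not on the cutoffs. Write $\pi^0_t=\pi^0(Z_t)$ and $\nu_t=\nu(Z_t)$.

By (H1) and the bound on $\kappa$, the quantities $\pi_t^0-\pi^0_s$, $\nu_t-\nu_s$ and $\mathcal E^i_{s,t}-1$ are $O(\sqrt{t-s})$. Comparing with $p'=\pi^0$ in (6.6) gives, for $s>H\varepsilon^2$,
$$
\hat\pi_s-\pi^0_s=O(\varepsilon),\qquad \nu_s\cdot\hat\pi_s=O(\varepsilon^2).
$$
Hence $\hat\pi_s-\pi^0_s=p(s/\varepsilon^2)-\pi^0_0+O(\varepsilon)$ for all $s$. Inserting this into (6.7) yields
$$
\pi_t-\pi^0_t=p^k(t/\varepsilon^2)-\pi^0_0+O(\varepsilon),\qquad \varepsilon^2\varphi_t=\dot p^k(t/\varepsilon^2)+O(\varepsilon). \tag{6.8}
$$

The linear term in $\mathfrak n$ needs a better bound, which comes from complementarity. Since $\nu_t\cdot\pi^0_t=0\le\nu_s\cdot\pi^0_t$, we have, for $H\varepsilon^2<s\le t$,
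$$
0\le\nu_t\cdot\hat\pi_s\le(\nu_t-\nu_s)\cdot(\hat\pi_s-\pi^0_t)+\nu_s\cdot\hat\pi_s=O(t-s+\varepsilon^2).
$$
Splitting the integral in (6.7) at $H\varepsilon^2$ now gives
$$
\nu_t\cdot\pi_t=\nu_0\cdot p^k(t/\varepsilon^2)+O\big(\sqrt t\,e^{-kt/\varepsilon^2}+\varepsilon^2\big). \tag{6.9}
$$

Both $p^k-\pi^0_0$ and $\dot p^k$ decay exponentially. By (6.8), $\int_0^T\kappa\,dt=O(\varepsilon^2)$. Therefore $\mathbb P[\tau<T]$ vanishes faster than any power of $\varepsilon$. Because $q\mathfrak n$ is moderate, the actual and auxiliary systems have the same $J^\varepsilon$ up to $o(1)$.

By (6.8) and (6.9), the contribution of $[0,\varepsilon]$ to $J^\varepsilon$ converges to $q(\zeta_0)$ times the cost of $p^k$. On $[\varepsilon,T]$, the quantities $\xi$, $u$ and $\varepsilon^{-2}\nu\cdot\pi$ are $O(1)$. In particular, $J^\varepsilon$ is bounded and Lemma 6.1 applies.

*Step 4: show that the linear term vanishes on $[\varepsilon,T]$.* Where $\nu_i(Z^0)=0$, we have
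$$
\varepsilon^{-2}\nu_i(Z)\pi_i=\varepsilon^{-1}\nu_i(Z)\,\xi_i\to0
$$
in measure, by (6.2).

Where $\nu_i(Z^0_t)>0$, this multiplier is bounded away from zero on a random interval $[t-t',t]$. The multiplier of the perturbed problem converges to it uniformly in probability. So $\hat\pi_i=0$ on that interval with probability tending to one, and (6.7) makes $\pi_{i,t}$ exponentially small.

Uniform integrability gives $\varepsilon^{-2}\,\mathbb E\int_\varepsilon^Tq\,\nu\cdot\pi\,dt\to0$.

*Step 5: conclude.* Consider the set $\{Z^0\in Q_j\}$. Outside a subset of vanishing measure, we have $h=h_j(\xi)$ and $\pi^0(Z)+\varepsilon h\in\Delta$. Comparing with this point in (6.6) gives
$$
\tfrac12|\hat\pi-\pi^0(Z)-\varepsilon h|_A^2\le\varepsilon\,\nu(Z)\cdot h .
$$
The coordinates of $h$ vanish for assets excluded at $Z^0$. So the right-hand side is $o(\varepsilon^2)$ in measure, by (6.2). It follows that $u=k(h_j(\xi)-\xi)$ under every limit $\Gamma_\zeta$, for almost every $\zeta\in Q_j$.

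By uniform integrability and Step 1, the sets $\{Z^0\in Q_j,\ t\ge\varepsilon\}$ contribute at most $\int qa\,d\varrho+C\delta$ in the limit. The $L^2$ bounds of Step 3 do not depend on the cutoffs. We may therefore choose the $Q_j$ so large that the rest of $\{t\ge\varepsilon\}$ contributes at most $\delta$. This proves (6.5), and Theorem 4.1 follows from (6.1) and (6.3). ∎

*Proof of Theorem 4.3.* For almost optimal strategies, both inequalities in (6.3) are equalities. So every limit $\Gamma_\zeta$ is optimal in $\mathcal C(\zeta)$, for almost every $\zeta$. By (6.2), $I^\lambda$ differs from the sum of the neutral coordinates of $\xi$ by a term that vanishes in measure. In particular, it is bounded in measure.

If $\mathcal K\subset\mathcal T$, then $\Gamma_\zeta$ is also optimal in $\mathcal M$. Section 7.1 shows that then $\xi\in\mathcal K$ and $u=-K_{\mathcal M}\xi$. Otherwise $a<a_{\mathcal T}$, so $\Gamma_\zeta$ charges $\{\xi\notin\mathcal T\}$, where the neutral coordinates have a positive sum. ∎

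## 7 Proof of Theorem 4.2 and Proposition 2.1

### 7.1 The Loss Rate

*(i)* Let $\Gamma$ be a stationary policy in the subspace $\mathcal V$. Test (3.3) with $(e\cdot\xi)\phi(\xi)$, where $e\perp\mathcal V$. This shows that the conditional mean of $u$ given $\xi$ lies in $\mathcal V$.

The matrix $P=(L_{\mathcal V}\#A_{\mathcal V})/\sqrt2$ solves $PL_{\mathcal V}^{-1}P=A_{\mathcal V}/2$. Testing with the associated quadratic form and completing the square gives
$$
\mathrm{cost}(\Gamma)=\operatorname{Tr}[c_{\mathcal V}P]+\int|u+K_{\mathcal V}\xi|_L^2\,d\Gamma .
$$
The last term vanishes for the stationary Ornstein–Uhlenbeck process
$$
\xi^{\mathcal V}_t=\int_{-\infty}^te^{-(t-s)K_{\mathcal V}}dB_s .
$$
This proves (i).

The optimizer is unique. Indeed, for $u=-K_{\mathcal V}\xi$, equation (3.3) is a first-order equation for the characteristic function of $\xi$. Integrating it along the flow of $-K_{\mathcal V}^\top$ gives the law of $\xi_0^{\mathcal V}$.

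*(ii)* The support of $\xi_0^{\mathcal M}$ is the smallest $K_{\mathcal M}$-invariant subspace containing the range of $c$. This is $\mathcal K$, because $K_{\mathcal M}$ and $2K_{\mathcal M}^2=L_{\mathcal M}^{-1}A_{\mathcal M}$ are polynomials in each other. If $\mathcal K\subset\mathcal T$, the three values therefore agree. Otherwise $\mathcal K\not\subset\mathcal C$, so uniqueness in $\mathcal M$ and attainment in $\mathcal C$ give $a_{\mathcal M}<a$.

To prove $a<a_{\mathcal T}$ in this case, consider absolutely continuous $\mathcal M$-valued processes $\eta$ that are stationary, adapted functionals of the increments of $B$. Put
$$
\|\eta\|^2=\mathbb E\big[\tfrac12|\eta_0|_A^2+|\dot\eta_0|_L^2\big].
$$
Since $\xi^{\mathcal M}$ is optimal, the first variation vanishes, and $\xi^{\mathcal M}+\eta$ has cost $a_{\mathcal M}+\|\eta\|^2$. In particular, $\eta=\xi^{\mathcal M}-\xi^{\mathcal T}$ satisfies $\|\eta\|^2=a_{\mathcal T}-a_{\mathcal M}$.

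Choose a basis of $\mathcal M$ inside $\mathcal C$, and write $\eta=\eta^+-\eta^-$ coordinatewise. The Gaussian process $\eta$ is symmetric, so $\langle\eta,\eta^+\rangle=\frac12\|\eta\|^2$. For $s>0$, the process $\xi^{\mathcal T}+s\eta^+$ lies in $\mathcal C$. Hence
$$
a\le a_{\mathcal M}+\|s\eta^+-\eta\|^2=a_{\mathcal T}-s\|\eta\|^2+s^2\|\eta^+\|^2 . \tag{7.1}
$$
Small $s$ gives $a<a_{\mathcal T}$.

*(iii)* Now $\mathcal C$ is a half-space of $\mathcal M$. Take a basis in which $A_{\mathcal M}=\operatorname{diag}(\alpha_j)$ and $L_{\mathcal M}=\operatorname{diag}(l_j)$. After changing signs, this basis lies in $\mathcal C$. Then $\|\eta^+\|^2=\frac12\|\eta\|^2$, and (7.1) with $s=1$ proves the second inequality.

For the first, put $\omega_j=\sqrt{\alpha_j/(2l_j)}$, so that $a_{\mathcal M}=\sum_jc_{jj}l_j\omega_j$. Set $\xi_j=u_j=0$ if $c_{jj}=0$. Otherwise let
$$
d\xi_j=u_j\,dt+dB_j,\qquad u_j=c_{jj}/\xi_j-\omega_j\xi_j .
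$$
This is the equation for the radial part of a three-dimensional Ornstein–Uhlenbeck process. It has a positive strong solution, with invariant density proportional to $x^2e^{-\omega_jx^2/c_{jj}}$. Under that density,
$$
\mathbb E\xi_j^2=\frac{3c_{jj}}{2\omega_j},\qquad \mathbb Eu_j^2=\frac{3c_{jj}\omega_j}2 .
$$
Start each coordinate in its invariant law. The time averages of the joint law of $(\xi,u)$ have fixed marginals for each pair $(\xi_j,u_j)$, so they are tight. By Itô's formula, any limit is a stationary policy in $\mathcal C$, and its cost is $3a_{\mathcal M}$.

Sharpness is shown in Section 8.2. ∎

### 7.2 Solvency

The market price of risk is bounded. We may therefore work under an equivalent measure for which $S$ is a martingale.

*Proof of Proposition 2.1(i).* Suppose that an admissible strategy is not long-only. By continuity and conditioning, we may assume that this is so at time zero. The value $b(s')=x+\vartheta\cdot(s'-s)$ of the initial portfolio is then negative at some price vector $s_1$. In particular, $\vartheta\ne0$.

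*Step 1: approach ruin before much can be traded.* Use Girsanov's theorem to add the drift $(\log s_1-\log s)/h$ to $\log S$ on $[0,h]$. This shows that there is a compact set $Q$ such that, for all small $h$, the event
$$
\{(S,Y)\in Q\text{ on }[0,h],\ \ b(S_h)<b(s_1)/2\}
$$
has positive probability.

Fix $0<\eta\le|\vartheta|/4$ with $\eta\operatorname{diam}Q<|b(s_1)|/2$, and let $\delta>0$ be small. Put $R_t=\int_0^t|\dot\theta|\,dr$. Let $\tau$ be the first time at which $X=\delta$, $R=\eta$ or $t=h$. As in the market bound of [7], integration by parts gives
$$
X_t=b(S_t)+\int_0^t(S_t-S_r)\cdot\dot\theta_r\,dr-\lambda\int_0^t|\dot\theta_r|_\Lambda^2\,dr .
$$
On the above event, $X$ stays in a fixed compact subset of $(0,\infty)$ until $\tau$. So, with $c_\delta>0$ independent of $h$,
$$
0<X_\tau\le b(S_\tau)+\eta\operatorname{diam}Q-c_\delta R_\tau^2/h .
$$
This excludes $\tau=h$. For small $h$ it also excludes $R_\tau=\eta$. Thus, with positive probability,
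$$
\tau\le T/2,\qquad X_\tau=\delta,\qquad R_\tau\le\eta,\qquad (S_\tau,Y_\tau)\in Q .
$$

*Step 2: show that there is no escape.* Condition on $\mathcal F_\tau$ within this last event. Let $\tau'$ be the first later time at which $X=1/2$, $R=R_\tau+\eta$, $t=T$, or $(S,Y)$ leaves a fixed compact neighborhood of $Q$. Until then $|\theta|\ge|\vartheta|/2$, so the variance rate of $X$ is bounded below.

By (1.1), the function
$$
g(x)=\int_0^x\Big(\int_r^1\frac{dr'}{\ell(r')}\Big)^{1/2}dr
$$
is finite. It is increasing and concave, and $2g'|g''|\ell=1$. For some $c>0$ independent of $\delta$, the drift of $g(X)$ is at most
$$
-c\,\big(g'\ell\,|\dot\theta|^2+|g''|\big)\le-c\,|\dot\theta| .
$$
Therefore $\mathbb E[R_{\tau'}-R_\tau]\le Cg(\delta)$.

The drift of $\sqrt X$ is bounded above by a negative constant, so $\mathbb E[\tau'-\tau]\le C\sqrt\delta$. Finally, $X$ is a positive supermartingale, so $\mathbb P[X_{\tau'}=1/2]\le2\delta$. As $\delta\to0$, each of the four reasons for stopping thus has vanishing probability. This is a contradiction. ∎

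*Proof of Proposition 2.1(ii).* We may assume $\vartheta\ne0$. Enlarge $\ell$ on $[1,\infty)$ so that $1/\ell$ is integrable there. Let $g$ satisfy $g'(x)=(\int_x^\infty dr/\ell(r))^{1/2}$. Again $2g'|g''|\ell=1$, but now $g(0+)=-\infty$.

With $\sigma_S=\operatorname{diag}(S)\sigma$, use the rate
$$
\dot\theta=-\frac{|\sigma_S^\top\vartheta|}{2\sqrt\lambda\,|\vartheta|\,(g'\ell)(X)}\,\theta
$$
until $X$ reaches zero. For $d=1$, this is the liquidation rate of [12, 13] with the risk tolerance of $g$.

The position is a decreasing multiple of $\vartheta$, so $\int|\dot\theta|\,dt\le|\vartheta|$. The drift of $g(X)$ lies between $-\sqrt\lambda\,|\sigma_S^\top\theta|\,|\dot\theta|$ and zero, so its integral is pathwise bounded. Since $X$ is pathwise bounded above, so is the local martingale part of $g(X)$. That part therefore converges at the end of its interval of definition. Hence $g(X)$ is pathwise bounded below, and $X$ never reaches zero. ∎

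## 8 Examples

### 8.1 Constant Relative Risk Aversion

**Corollary 8.1.** *Let $U$ have constant relative risk aversion $\gamma>0$. Suppose that the market coefficients depend only on $y$ and have bounded derivatives of all orders, and that $\sigma_Y\sigma_Y^\top$ is uniformly positive definite. Then (H1) and (H3) hold, so Theorems 4.1–4.3 apply to every $\Lambda$ satisfying (H2).*

*Proof.* Put $v^0=U(xe^{\phi(t,y)})$. Then $A=\gamma\Sigma$ and $m=\mu+(1-\gamma)\sigma\sigma_Y^\top D\phi$. With $\mathcal G_Y$ the generator of $Y$, equation (3.1) becomes
$$
\phi_t+\mathcal G_Y\phi+\tfrac{1-\gamma}2|\sigma_Y^\top D\phi|^2+\max_{p\in\Delta}\big\{p\cdot m-\tfrac12|p|_A^2\big\}=0,\qquad \phi(T,\cdot)=0 .
$$
This Cauchy problem is uniformly parabolic. Its nonlinearity does not involve $\phi$ itself, grows at most quadratically in $D\phi$, and is Lipschitz where $D\phi$ is bounded. By [10, Theorem V.8.1], such a problem has a solution with finite $C^{1+\beta/2,2+\beta}$ norm for some $\beta\in(0,1)$.

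The maximizer is Lipschitz in $(m,A)$, so the nonlinearity has Lipschitz first derivatives where $D\phi$ is bounded. Schauder estimates for the differentiated equation show that $D\phi$ also has finite $C^{1+\beta/2,2+\beta}$ norm. This gives (H1). Condition (H3) holds because $\pi^0$ does not depend on $x$. ∎

### 8.2 Two Stocks

Let $\mu$, $\Sigma$ and $L$ be constant, so that $\Lambda$ scales with prices and wealth as in [8]. Then (H2) holds with $\ell=1$. We list only the risky coordinates.

If both stocks are held and cash is excluded, then $\mathcal T$ is spanned by $e=(1,-1)$, and $c=(\pi_1\pi_2)^2|e|_\Sigma^2\,ee^\top$. Theorem 4.2(i) gives (1.2).

Next suppose that $\mu=\gamma\Sigma(\pi_1,0)^\top$ with $0<\pi_1<1$. The second stock is then neutral, and
$$
\mathcal K\subset\mathcal T\iff \Sigma_{12}/\Sigma_{11}=L_{12}/L_{11}.
$$
Without cross-impact, any nonzero correlation, of either sign, therefore creates a long position of order $\lambda^{1/4}$ in the second stock.

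To prove sharpness in Theorem 4.2(iii), take $\gamma=1$ and
$$
|\xi|_\Sigma^2=\xi_1^2+b(\xi_1+\xi_2)^2,\qquad L=\operatorname{diag}(1,\delta),\qquad b,\delta>0 .
$$
All three values are proportional to $c_{11}$, by scaling $(\xi,u)$, so we normalize $c_{11}=1$. Theorem 4.2(i) gives $a_{\mathcal T}=\sqrt{(1+b)/2}$, and $a_{\mathcal M}\to1/\sqrt2$ as $\delta\to0$.

On $\mathcal C=\{\xi_2\ge0\}$ we have $|\xi|_\Sigma^2\ge\xi_1^2+b(\xi_1^+)^2$. By (3.3), the law of $\xi_1$ under any stationary policy has a density $\rho$ with $\rho'=2\,\mathbb E[u_1|\xi_1]\,\rho$. Hence $\mathbb Eu_1^2\ge\int|(\sqrt\rho)'|^2$. It follows that $a\ge e(b)$, where $e(b)$ is the lowest eigenvalue of
$$
-\frac{d^2}{dx^2}+\tfrac12\big(x^2+b(x^+)^2\big).
$$
As $b\to\infty$, $e(b)$ increases to the lowest Dirichlet eigenvalue of the oscillator on a half-line, which is $3/\sqrt2$. So the constant $3$ is optimal.

At $b=0$ we have $e(0)=1/\sqrt2$, and the ground state is even. First-order perturbation therefore shows that $e'(0)$ is half the derivative of $\sqrt{(1+b)/2}$ at zero. So the constant $1/2$ is optimal as well.

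Finally, lowering $\mu_2$ slightly makes the second stock excluded without changing the frictionless portfolio. The loss rate then jumps to $a_{\mathcal T}$. As $\delta\to0$, this exceeds the unconstrained expression $a_E$ by the factor $\sqrt{1+b}$, which can be arbitrarily large.
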